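\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{Optimal activation functions for deep networks: the exact trade-off between dynamical isometry and nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep networks are commonly made well conditioned at initialisation by making their activation function almost linear. We determine how much nonlinearity the best possible activation function can retain. Let $v$ be the variance of the Jacobian spectrum of an orthogonally initialised network on the edge of chaos, and let $\nu$ be the fraction of its output energy that no affine map explains. We prove that, as depth and width grow, the largest value of $\nu$ over all activation functions tends to $8v/(8+v)^2$ for $v\le 8$, and to $1/4$ for larger $v$. The activation may depend on the size of the network, and need not be smooth, monotone or bounded. The result holds in the mean field model, and for networks with normalised layers at any ratio of depth to width. Under exact isometry the mean field optimum at depth $L$ is asymptotic to $1/\log L$. We also classify all limiting correlation functions and find the least Jacobian variance at which each can be obtained. Finally, mean field activations acting on blocks of $b\ge2$ neurons are exactly four times as efficient when $b=o(L)$, and can be both exactly isometric and nonlinear once $b$ is of order $L$.
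\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a fully connected network of width $N$ and depth $L$, with hidden states
\begin{equation}\label{eq:net}
x^{(l)}=\phi\big(W^{(l)}x^{(l-1)}+b^{(l)}\big),\qquad l=1,\dots,L,
\end{equation}
where the activation function $\phi$ acts entrywise and the parameters are random. Two principles guide the choice of $\phi$ when $L$ is large. The correlation between two inputs should not be forgotten in the forward pass \cite{poole,schoenholz,hayou}. In addition, the singular values of the input-output Jacobian should be close to one, which is known as dynamical isometry \cite{saxe,pennington17,pennington18}. Networks with ten thousand layers have been trained by following these principles \cite{xiao}.

Murray, Abrol and Tanner \cite{murray} treated the two principles as a design problem for $\phi$. They showed that both are met by a class of odd, bounded activations having a long enough linear region. They also pointed to the difficulty that remains. The identity meets both principles perfectly, and lengthening the linear region may simply produce a linear network. The design problem therefore has a third requirement, that the network be nonlinear. To what extent can any activation function satisfy all three?

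It is not evident that there is a conflict. A network whose layers are almost linear can be far from linear, since the number of layers is large. Moreover, any activation with $|\phi'|=1$ gives an exactly orthogonal Jacobian. Such activations fold the input space, so rigidity theorems for maps whose gradient is close to a rotation \cite{fjm} say nothing about them. The modulus is one example, and it fails because correlations collapse \cite{murray}. But the folds can be placed anywhere, and their positions can depend on the depth.

In this paper we solve the design problem in the limit of large networks. We find the exact frontier between Jacobian variance and nonlinearity over all activation functions, together with activations that attain it. In particular, no activation function allows a network to be asymptotically isometric without being asymptotically affine. We further identify every correlation function that a deep network with bounded Jacobian moments can have, and what it costs in Jacobian variance.

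Section \ref{sec:background} reviews earlier work and states the main results, Theorems \ref{thm:main} and \ref{thm:class}. These are derived in Section \ref{sec:theory}. Section \ref{sec:blocks} treats activations that act on several neurons at once, and shows how the obstruction can be removed.

\section{Principles for initialisation and their cost}\label{sec:background}
Throughout, $Z$ and $Z_\rho$ are standard Gaussian variables with correlation $\rho$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random vector or matrix. The letter $C$ denotes absolute constants, which in particular never depend on $\phi$.

\subsection{Correlations in the forward pass}
Let $\sigma_w^2$ and $\sigma_b^2$ be the weight and bias variances. In the mean field model of \cite{poole,schoenholz,murray}, the preactivation variance is held at a fixed point $q^*>0$, and each layer changes the correlation of two inputs from $\rho$ to
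\[
R(\rho)=\big(\sigma_w^2\,\E[\phi(\sqrt{q^*}Z)\phi(\sqrt{q^*}Z_\rho)]+\sigma_b^2\big)/q^*.
\]
Since we optimise over all activations, the hyperparameters can be absorbed into $\phi$. Replace $\phi(t)$ by $\sigma_w\phi(\sqrt{q^*}t)/\sqrt{q^*}+c$, with $c$ chosen to make the mean equal to $\sqrt{R(0)}$. Then
\begin{equation}\label{eq:R}
\E\phi(Z)^2=1,\qquad R(\rho)=\E[\phi(Z)\phi(Z_\rho)]=\sum_{k\ge0}p_k\rho^k,
\end{equation}
where the $p_k$ are the squared coefficients of $\phi$ in the orthonormal Hermite basis \cite{daniely}. The coefficient of $\rho^k$ in the iterate $R^{\circ L}$ is the fraction of the output energy that has degree $k$ in the input. The fraction which is not affine is thus
\begin{equation}\label{eq:numf}
\nu=1-R^{\circ L}(0)-(R^{\circ L})'(0).
\end{equation}
Liang and Tran-Bach \cite{liang} observed that $R^{\circ L}$ is the generating function of a Galton--Watson process, and used this to study a fixed activation as $L\to\infty$.

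A nondegenerate limit can be obtained by letting $\phi$ depend on the size of the network. This is the idea behind kernel shaping \cite{martens,zhang} and shaped activations \cite{lnr,linica}. Differential equations for the correlation were derived for particular families in \cite{zhang,lnr,linica}. Martens et al.\ \cite{martens} showed that $\phi$ is nearly linear whenever $R$ is near the identity, and warned against networks that are too linear.

\subsection{Dynamical isometry}
Let $m$ be the mean of the squared singular values of the Jacobian, and let $v$ be their variance divided by $m^2$. For orthogonal weights, the mean field formulae of Pennington, Schoenholz and Ganguli \cite{pennington18} are
\begin{equation}\label{eq:mv}
m=\chi^L,\qquad v=L\left(\frac{\E\phi'(Z)^4}{\chi^2}-1\right),\qquad \chi=\E\phi'(Z)^2 .
\end{equation}
The edge of chaos is the condition $m=1$, and there $v$ is the quantity $\sigma^2_{JJ^T}$ of \cite{pennington18,murray}. Gaussian weights add $L$ to $v$, so we consider orthogonal weights only.

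The constructions of \cite{pennington17,pennington18,murray} make $v$ small by confining the preactivations to a region in which $\phi$ is almost linear. For a fixed tanh-like activation, Combette, Pustelnik and Venaille \cite{combette} find that propagating correlations to infinite depth makes the Jacobian decay. In the other direction, orthogonal networks with sorting activations \cite{anil} have exactly orthogonal Jacobians, and this has been offered as evidence that isometry is compatible with expressivity \cite{rosseau}. We know of no earlier bound on nonlinearity in terms of the Jacobian spectrum that holds for all activations.

\subsection{Contribution: the frontier between isometry and nonlinearity}
At finite width we enforce the fixed preactivation variance of the mean field model by normalising each layer, as in RMS normalisation \cite{rms}. Let $\Sph=\{z\in\R^N:|z|^2=N\}$, with its uniform probability measure.

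\begin{definition}[\textbf{admissible activations}]\label{def:net}
Let $3\le N<\infty$. A locally Lipschitz function $\phi:\R\to\R$ is admissible if the vector $\phi(z)$ is nonzero for all $z\in\Sph$, and $\Phi(z)=\sqrt N\phi(z)/|\phi(z)|$ is not constant on $\Sph$. The network $F:\Sph\to\Sph$ is given by
\[
x^{(0)}=x,\qquad x^{(l)}=\Phi(W^{(l)}x^{(l-1)}),\qquad F(x)=x^{(L)},
\]
with independent Haar orthogonal matrices $W^{(l)}$. For two inputs let $\rho^{(l)}=\langle x^{(l)},x'^{(l)}\rangle/N$. With $J$ the Jacobian of $F$ on the tangent space at a fixed input, set
\[
m=\frac{\E\tr J^TJ}{N-1},\qquad v=\frac{\E\tr (J^TJ)^2}{(N-1)m^2}-1,\qquad
\nu=\frac1N\,\E_W\min_{B\in\R^{N\times N},\,c\in\R^N}\E_x|F(x)-Bx-c|^2 .
\]
For $N=\infty$, a locally Lipschitz $\phi$ is admissible if $\E\phi(Z)^2=1$ and $0<\E\phi'(Z)^4<\infty$. In this case $\rho^{(l)}=R(\rho^{(l-1)})$, and $\nu,m,v$ are defined by \eqref{eq:numf} and \eqref{eq:mv}.
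\end{definition}

Adding a constant to $\phi$ gives the next layer a bias with uniformly random direction. The case $N=\infty$ is the model of \cite{pennington18,murray}, with arbitrary $\sigma_w$ and $\sigma_b$. Our statements for finite $N$ make no use of the mean field formulae.

Put $T=\min(N,L)$. A limit as $T\to\infty$ allows width and depth to grow in any manner, and includes $N=\infty$. For $0\le s<\infty$, the value of the design problem is
\[
\nu_{N,L}(s)=\sup\{\nu:\ \phi\text{ admissible},\ m=1,\ v\le s\}.
\]

\begin{theorem}\label{thm:main}
Let $3\le N\le\infty$ and $L\ge2$.
\begin{enumerate}
\item Every admissible activation satisfies
\begin{equation}\label{eq:main}
\nu\le\frac v8+C\,\frac{1+\log_+m}{\log T}.
\end{equation}
\item For every $s\ge0$,
\begin{equation}\label{eq:frontier}
\lim_{T\to\infty}\nu_{N,L}(s)=\nu^*(s):=\begin{cases}\dfrac{8s}{(8+s)^2},& s\le8,\\[2mm] 1/4,& s\ge8.\end{cases}
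\end{equation}
\item Under exact isometry, $\displaystyle\lim_{L\to\infty}\nu_{\infty,L}(0)\log L=1$.
\end{enumerate}
\end{theorem}

Parts 2 and 3 show that neither the constant $1/8$ nor the logarithmic dependence on depth in \eqref{eq:main} can be improved. For $s\le8$ the frontier is attained by smooth truncations of
\begin{equation}\label{eq:opt}
\phi(t)=t+\sqrt{\frac{s}{16L}}\,\big(t^2-1+\sqrt2\big),
\end{equation}
with asymptotically negligible changes to the coefficients. The optimum in part 3 is attained by a single fold $\phi(t)=c-|t-a|$, with $a\sim\sqrt{2\log L}$.

The frontier follows from a description of all deep limits.

\begin{definition}[\textbf{rates}]
A rate sequence is a nonnegative sequence $\lambda=(\lambda_0,\lambda_2,\lambda_3,\dots)$ with $\sum k\lambda_k<\infty$. Let $K_\lambda:[-1,1]\to[-1,1]$ be the time one map of
\[
\dot\rho=\psi_\lambda(\rho):=\sum_{k\ne1}\lambda_k(\rho^k-\rho),
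\]
and put
\[
m_\lambda=\exp\sum_{k\ne1}(k-1)\lambda_k,\qquad v_\lambda=4\sum_{k\ge2}k\lambda_k,\qquad \nu_\lambda=1-K_\lambda(0)-K_\lambda'(0).
\]
A sequence of networks \emph{converges to $K_\lambda$} if $\nu\to\nu_\lambda$ and $\E|\rho^{(L)}-K_\lambda(\rho^{(0)})|\to0$ uniformly over pairs of inputs. It \emph{collapses} if $\nu\to0$ and $\E|\rho^{(L)}-1|\to0$ uniformly over pairs of inputs.
\end{definition}

The flow is well defined because $\psi_\lambda$ is Lipschitz, $\psi_\lambda(1)=0$ and $\psi_\lambda(-1)\ge0$.

\begin{theorem}\label{thm:class}
Fix any sequence of widths and depths with $T\to\infty$.
\begin{enumerate}
\item Take any admissible activations with $m$ and $v$ bounded. Then a subsequence of the networks either collapses, or converges to $K_\lambda$ for a rate sequence with $m_\lambda\le\limsup m$ and $v_\lambda\le\limsup v$.
\item For every rate sequence $\lambda$ there are smooth increasing activations whose networks converge to $K_\lambda$, with $m\to m_\lambda$ and $v\to v_\lambda$. If $m_\lambda=1$, they can be chosen with $m=1$.
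\end{enumerate}
\end{theorem}

Thus a unit of nonlinearity of degree $k$ costs $4k$ units of Jacobian variance, and no activation function obtains it for less.

\section{Analysis of arbitrary activation functions}\label{sec:theory}
\subsection{Derivation of Theorems \ref{thm:main} and \ref{thm:class}}
We first describe a single layer. Let $N<\infty$, let $z$ be uniform on $\Sph$, and let $P_z$ be the orthogonal projection onto $z^\perp$. The symbol $\nabla$ denotes the tangential Jacobian. With $y=\Phi(z)$, almost surely
\begin{equation}\label{eq:A}
A:=\nabla\Phi(z)=P_yDP_z,\qquad D=\frac{\sqrt N}{|\phi(z)|}\diag(\phi'(z_i)).
\end{equation}
Let $\Pi_k$ be the projection onto spherical harmonics of degree $k$, and let $\omega_k=k(k+N-2)/(N-1)\ge k$. Define
\[
p_k=\frac{\E|\Pi_k\Phi|^2}N,\qquad \chi=\frac{\E\|A\|^2}{N-1}=\sum_k\omega_kp_k,\qquad S=\frac{A^TA}\chi-P_z,\qquad w=\frac{\E\|S\|^2}{N-1}.
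\]
The distance of the layer from the identity is measured by
\[
U(z)=\Phi(z)-z,\qquad \Delta=\frac1N\E\big(|U|^2+\|\nabla U\|^2\big).
\]
For $N=\infty$, take $p_k$ and $\chi$ from \eqref{eq:R} and \eqref{eq:mv}, and set $\omega_k=k$, $S=\phi'(Z)^2/\chi-1$, $w=\E S^2$, $U(t)=\phi(t)-t$ and $\Delta=\E(U(Z)^2+U'(Z)^2)$. In both cases $\sum p_k=1$, and we write
\[
n=\sum_{k\ge2}p_k,\qquad d=\sum_{k\ge2}\omega_kp_k,\qquad \delta=1-p_1+d,\qquad \kappa=1+\log_+m .
\]
As $\chi=p_1+d$, we have $|\chi-1|\le\delta$ and $\delta=2(1-p_1)+\chi-1$.

The first two lemmas pass from one layer to the whole network. All lemmas of this section are proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:jac}
We have $m=\chi^L$ and $v\ge Lw$. If $N$ is finite, $T\to\infty$, $Lw$ is bounded and $L\,\E(\tr S/N)^2\to0$, then $v=Lw+o(1)$.
\end{lemma}

\begin{lemma}\label{lem:forward}
We have $\nu\le n\min\{L,(1-p_1)^{-1}\}$. If $\kappa\le L$, then $\nu$ and $\E[1-\rho^{(L)}]$ are both at most $200\kappa/(L\delta)$, for every pair of inputs.
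\end{lemma}

So, for bounded $m$, the network collapses unless $\delta=O(1/L)$. The next lemma shows that the layer is then close to the identity. Note that replacing $\phi$ by $-\phi$ changes the law of the network only by the sign of its output.

\begin{lemma}\label{lem:linear}
There is an absolute $\epsilon_0>0$ with the following property. If $\max(\delta,1/N)\le\epsilon_0$, then $\Delta\le C\delta$ for one of $\phi$ and $-\phi$.
\end{lemma}

We come to the key estimate. A layer can depart from the identity by a small amount on most of its domain, or by a large amount on a small set. The first kind of departure changes lengths to first order, and so appears in $w$. The second kind includes folds, which need not appear in $w$ at all. However, a function supported on a small set has little energy at low degree, by the hypercontractive argument of Kahn, Kalai and Linial \cite{kkl}. Hence all nonlinearity of low degree is paid for in $w$.

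\begin{lemma}\label{lem:key}
If $\epsilon_0$ is small enough and $\max(\delta,1/N)\le\epsilon\le\epsilon_0$ with $\epsilon>0$, then
\[
\sum_{2\le k\le\frac1{10}\log(1/\epsilon)}kp_k\le\frac w4+C\epsilon^{1/16}(w+\delta).
\]
\end{lemma}

The next two lemmas identify the limits and construct them.

\begin{lemma}\label{lem:ode}
Suppose that $T\to\infty$, that $L\Delta$ is bounded, and that $Lp_k\to\lambda_k$ for each $k\ne1$. Then $\lambda$ is a rate sequence and the networks converge to $K_\lambda$.
\end{lemma}

\begin{lemma}\label{lem:shaped}
Let $\theta$ be smooth and compactly supported, let $T\to\infty$, and let $c=c(N,L)$ converge. Put $\phi(t)=t+L^{-1/2}(\theta(t)+c)$, rescaled to have $\E\phi(Z)^2=1$ if $N=\infty$. Let $\lambda_k$, $k\ne1$, be the squared Hermite coefficients of $\theta+\lim c$. Then the networks converge to $K_\lambda$, with $m\to m_\lambda$ and $v\to v_\lambda$.
\end{lemma}

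The last lemma solves the optimisation problem over rates.

\begin{lemma}\label{lem:frontier}
Let $\lambda$ be a rate sequence, and put $\Lambda_0=\sum_{k\ge2}\lambda_k$ and $\Lambda_1=\sum_{k\ge2}(k-1)\lambda_k$. If $m_\lambda\le1$, then $\nu_\lambda\le\nu^*(8\sqrt{\Lambda_0\Lambda_1})$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:class}]
\emph{Part 1.} If $L\delta$ is unbounded, a subsequence collapses by Lemma \ref{lem:forward}. Otherwise pass to a subsequence along which $Lp_k\to\lambda_k$ for all $k\neq1$. By Lemmas \ref{lem:linear} and \ref{lem:ode} it converges to $K_\lambda$. Apply Lemma \ref{lem:key} with $\epsilon=T^{-1/2}$, multiply by $L$, and use $Lw\le v$. This gives $4\sum_{k=2}^{k_0}k\lambda_k\le\limsup v$ for every $k_0$. Finally,
\[
\log m=L(\chi-1)+o(1)=-Lp_0+\sum_{k\ge2}(\omega_k-1)Lp_k+o(1),
\]
so Fatou's lemma gives $m_\lambda\le\limsup m$.

\emph{Part 2.} The function with Hermite coefficients $\sqrt{\lambda_k}$, $k\ne1$, lies in the Gaussian Sobolev space $W^{1,2}$, in which smooth compactly supported functions are dense. Lemma \ref{lem:shaped} therefore realises rates $\lambda'$ with $\sum(1+k)|\lambda'_k-\lambda_k|$ as small as we wish. As this sum tends to zero, $m_{\lambda'}\to m_\lambda$ and $v_{\lambda'}\to v_\lambda$, and $K_{\lambda'}\to K_\lambda$ uniformly by Gronwall's inequality. The $K_{\lambda'}$ are probability generating functions (Appendix \ref{app:ode}), so their coefficients converge and $\nu_{\lambda'}\to\nu_\lambda$. A diagonal argument gives the first claim.

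Suppose that $m_\lambda=1$. If $\lambda=0$, use the identity. Otherwise $\lambda_0=\Lambda_1>0$. For an approximant $\theta$ with rates $\lambda'$ and a fixed $c$, the limit of $\log m$ is $\Lambda_1'-(\E\theta(Z)+c)^2$. This changes sign at $c_*=\sqrt{\Lambda_1'}-\E\theta(Z)$. Since $m$ is continuous in $c$, for large $T$ there are $c(N,L)\to c_*$ with $m=1$. As $c_*\to0$ when the approximation improves, the same diagonal argument applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part 1.} As $\nu\le1$, we may assume that $T$ is large, $v\le8$ and $\kappa\le\log T$. If $L\delta\ge\log T$, then Lemma \ref{lem:forward} gives the claim. Otherwise Lemma \ref{lem:key} applies with $\epsilon=T^{-1/2}$. With $k_0=\frac1{20}\log T$ we obtain
\[
n\le\frac12\sum_{2\le k\le k_0}kp_k+\frac d{k_0}\le\frac w8+C\,\frac{w+\delta}{\log T}.
\]
Now $Lw\le v$, and $\delta\le2(1-p_1)+2\kappa/L$ because $\chi=m^{1/L}$. Multiplying by $\min\{L,(1-p_1)^{-1}\}$ and using Lemma \ref{lem:forward} proves \eqref{eq:main}.

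\emph{Part 2.} Take any sequence with $m=1$ and $v\le s$. By Theorem \ref{thm:class}, each limit point of $\nu$ is either zero or of the form $\nu_\lambda$ with $m_\lambda\le1$ and $v_\lambda\le s$. Since
\begin{equation}\label{eq:amgm}
8\sqrt{\Lambda_0\Lambda_1}\le4(\Lambda_0+\Lambda_1)=v_\lambda,
\end{equation}
Lemma \ref{lem:frontier} gives $\nu_\lambda\le\nu^*(s)$. Conversely, let $\lambda_0=\lambda_2=\Lambda$ and let all other rates vanish. Then $\psi_\lambda=\Lambda(1-\rho)^2$, so
\begin{equation}\label{eq:binary}
K_\lambda(\rho)=1-\frac{1-\rho}{1+\Lambda(1-\rho)},\qquad m_\lambda=1,\qquad v_\lambda=8\Lambda,\qquad\nu_\lambda=\frac\Lambda{(1+\Lambda)^2}.
\end{equation}
For $s>0$, apply part 2 of Theorem \ref{thm:class} and let $\Lambda$ increase to $\min(s/8,1)$. For $s=0$ use the identity.

\emph{Part 3.} Here $|\phi'|=1$ almost everywhere. After a change of sign, $\phi'=1-2\cdot\one_E$ with $p=\Prob(Z\in E)\le1/2$, and we may assume that $p>0$. Then $1-p_1=d=4p(1-p)$ and $\delta\ge4p$. As $R'(\rho)=\E[\phi'(Z)\phi'(Z_\rho)]$,
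\[
n=\int_0^1(R'(\rho)-p_1)\,d\rho=4\int_0^1\big(\Prob(Z\in E,\,Z_\rho\in E)-p^2\big)\,d\rho .
\]
By Lemma \ref{lem:borell}, for given $p$ this is largest when $E=(a,\infty)$, that is, when $\phi(t)=c-|t-a|$. As $p\to0$ we have $a^2\sim2\log(1/p)$ and $\E(Z-a)_+^2\sim2p/a^2$. For this activation, therefore,
\begin{equation}\label{eq:fold}
n=4\big(\Var (Z-a)_+-p^2\big)\sim\frac{4p}{\log(1/p)}.
\end{equation}
Return to a general $E$ and apply Lemma \ref{lem:forward}. If $p\ge(\log L)^2/L$, then $\nu\le50/(\log L)^2$. Otherwise $\nu\le n/(1-p_1)\le(1+o(1))/\log L$. This proves the upper bound.

For the lower bound take the single fold with $4p=\tau/L$, where $\tau$ is fixed. The constant $c$ can be chosen to give $\E\phi(Z)^2=1$, because $\Var\phi(Z)\le1$. Fix an integer $k_0$. Lemma \ref{lem:hyper}, applied to $\one_E$ and its projection onto degrees at most $k_0$ with $\cG=\{Z\notin E\}$, gives
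\[
\sum_{2\le k\le k_0}p_k\le4\cdot3^{k_0}p^{3/2}=o(n).
\]
Now $\nu$ is the probability that generation $L$ of a Galton--Watson process with offspring law $(p_k)$ has at least two members. This happens if the first family of size other than one is born by time $L$, has more than $k_0$ members, and two of these leave a single descendant in every later generation up to $L$. Hence
\[
\nu\ge(1-o(1))\,n\,\frac{1-p_1^L}{1-p_1}\,\Prob\big(\mathrm{Bin}(k_0,p_1^L)\ge2\big).
\]
As $p_1^L\to e^{-\tau}$, \eqref{eq:fold} yields $\liminf\nu\log L\ge(1-e^{-\tau})\Prob(\mathrm{Bin}(k_0,e^{-\tau})\ge2)$. Let $k_0\to\infty$ and then $\tau\to\infty$.
\end{proof}

\subsection{Discussion and practical takeaways}
The Jacobian variance is best viewed as a budget to be spent. At $v=1/4$, the value used to illustrate the limiting spectra in \cite{pennington18}, more than $97\%$ of the output energy of a large critical network is affine, whatever its activation. Raising $v$ beyond $8$ does not increase the optimal $\nu$. For $0<s\le8$, reaching the frontier requires equality in \eqref{eq:amgm}, and so $\lambda_k=0$ for all $k\ge3$. In this sense the quadratic correction \eqref{eq:opt} is the only efficient use of the budget.

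The mean field model also lets us compare familiar designs. An odd activation has $\lambda_2=0$, with or without a bias, so that $\nu_\lambda\le\Lambda_0\le v_\lambda/12$. Next, suppose as in \cite{murray} that $\phi$ is linear on $[-a,a]$, and that $a/\sqrt{q^*}\to\infty$. Then $\phi'$ is constant outside an event of vanishing probability. By Lemma \ref{lem:hyper}, any limiting rates satisfy $\lambda_k=0$ for all $k\ge2$. A long linear region can thus spend Jacobian variance and retain no nonlinearity in the limit. A slight curvature throughout the range of the preactivations does better.

We note two limits of scope. The theorems concern initialisation, and do not say that a network which starts affine remains so during training. Also, $1/\log L$ decays slowly, so folds may still be useful at moderate depth.

\section{Activation functions acting on blocks of neurons}\label{sec:blocks}
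Sorting activations \cite{anil} divide a layer into blocks of $b$ neurons and apply the same map $\phi:\R^b\to\R^b$ to each block. We study arbitrary maps of this kind, in the mean field model only. In this section $Z$ is a standard Gaussian vector in $\R^b$, and $\Pi_k$ is the projection onto Hermite degree $k$. Let $\phi$ be locally Lipschitz, with
\[
\E|\phi(Z)|^2=\E\|\nabla\phi(Z)\|^2=b,
\]
which is the edge of chaos. Put $p_k=\E|\Pi_k\phi|^2/b$ and $R(\rho)=\sum p_k\rho^k$, and define $\nu$ by \eqref{eq:numf}. As in \eqref{eq:mv}, put $v=Lw$, where $w=\E\|S\|^2/b$ and $S=\nabla\phi^T\nabla\phi-I$. Let $\nu_L^{(b)}(s)$ be the supremum of $\nu$ subject to $v\le s$.

\begin{theorem}\label{thm:blocks}
Let $L\to\infty$ and $b=b(L)\ge2$.
\begin{enumerate}
\item If $b/L\to0$, then $\nu_L^{(b)}(s)\to\nu^*(4s)$ for every $s\ge0$.
\item If $\liminf b/L>0$, then $\liminf\nu^{(b)}_L(0)>0$. If $b/L\to\infty$, then $\liminf\nu^{(b)}_L(0)\ge1-\sin1$.
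\end{enumerate}
\end{theorem}

\begin{proof}
For $N=\infty$ the proofs of Lemmas \ref{lem:forward} and \ref{lem:ode} involve only the sequence $(p_k)$, and the latter needs only that $L\delta$ is bounded. Both lemmas therefore apply here.

\emph{Part 1.} For the upper bound we may assume, as in the proof of Theorem \ref{thm:class}, that $L\delta$ is bounded, $Lp_k\to\lambda_k$, $\nu\to\nu_\lambda$ and $m_\lambda\le1$. Multiplying $\phi$ by an orthogonal matrix, we may take $B=\E\nabla\phi$ to be positive semidefinite. Then $I$ is a nearest orthogonal matrix to $B$. The distance from $\nabla\phi$ to the orthogonal group is at most $\|S\|$, so $\|B-I\|\le\|B-\nabla\phi\|+\|S\|$. As $\E\|\nabla\phi-B\|^2=bd$, the matrix $V=\nabla\phi-I$ satisfies $\E\|V\|^2=O(b/L)$.

Fix $k_0$ and let $H=\sum_{k=2}^{k_0}\Pi_k\phi$. Then $Y=\nabla H+\nabla H^T$ is the projection of $X=V+V^T=S-V^TV$ onto degrees $1,\dots,k_0-1$. The event $\cG=\{\|V\|\le(b/L)^{1/4}\}$ has probability tending to one, so Lemma \ref{lem:hyper} gives
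\[
\|Y\|_2\le\sqrt{bw}+o\big(\sqrt{b/L}\big).
\]
To bound $\|Y\|_2$ from below we use the identity behind the Gaussian Korn inequality \cite{korn}. Integration by parts gives
\[
\E|H|^2+\E\tr\big[(\nabla H)^2\big]=\E\big(\langle Z,H\rangle-\operatorname{div}H\big)^2\ge0.
\]
Hence $\|Y\|_2^2\ge2\E\|\nabla H\|^2-2\E|H|^2=2b\sum_{k=2}^{k_0}(k-1)p_k$. It follows that $\Lambda_0\le\Lambda_1\le s/2$, and Lemma \ref{lem:frontier} gives $\nu_\lambda\le\nu^*(4s)$.

For the lower bound let $s>0$, fix $0<\Lambda<\min(s/2,1)$, and take
\[
\phi(z)=\sqrt{1-2\Lambda/L}\;z+\epsilon\,(\sqrt3-z_1z_2,\ z_1^2-1,\ 0,\dots,0),\qquad \epsilon^2=\frac{\Lambda b}{3L}.
\]
Then $p_0=p_2=\Lambda/L$, and the network is on the edge of chaos. Up to an error $O(\epsilon^2)$ in $L^2$, the only nonzero entries of $S$ are $S_{11}=-2\epsilon z_2$ and $S_{12}=S_{21}=\epsilon z_1$. Thus $v\to2\Lambda<s$, while $\nu\to\Lambda/(1+\Lambda)^2$ by \eqref{eq:binary}. Let $\Lambda$ increase to $\min(s/2,1)$.

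\emph{Part 2.} Fix $\tau>0$. Apply the modulus to $j=\lceil\tau b/L\rceil$ coordinates and the identity to the others. Then $v=0$, and
\[
R(\rho)=\rho+\frac jb\big(R_0(\rho)-\rho\big),\qquad R_0(\rho)=\frac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).
\]
The ratio $jL/b$ is bounded and at least $\tau$. Along a subsequence on which it tends to $\tau'$, the limiting rates satisfy $\psi_\lambda(\rho)=\tau'(R_0(\rho)-\rho)$. With $r=K_\lambda(0)\in(0,1)$, formula \eqref{eq:nut} below shows that $\nu_\lambda>0$ and that
\[
\nu_\lambda=1+\Big(\frac\pi2-1\Big)r-\sqrt{1-r^2}-r\arcsin r .
\]
If $b/L\to\infty$ then $\tau'=\tau$. Since $R_0(\rho)>\rho$ on $[0,1)$, we can choose $\tau$ so that $r=\cos1$, which gives $\nu_\lambda=1-\sin1$.
\end{proof}

Acting on pairs of neurons therefore divides the cost of nonlinearity by four, and larger blocks gain nothing more while $b=o(L)$. Part 2 locates the source of the obstruction, which is that all neurons share one activation. It disappears when a fraction of order $1/L$ of the neurons are strongly nonlinear and the rest are linear.

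\section{Conclusion and avenues for future work}
The tension between linearity and effective initialisation noted in \cite{murray} cannot be removed by any choice of entrywise activation function. Its exact form is the curve $\nu^*$, which does not depend on the ratio of depth to width. It can be eased by coupling neurons in pairs, and removed by giving different neurons different activations.

Several questions remain. We do not know whether the dependence on width in \eqref{eq:main} is optimal, nor the exact frontier for blocks of size comparable to the depth. Without normalisation, a finite network can leave an unstable variance fixed point, and our finite width results do not cover this case. It would also be valuable to know which point of the frontier gives the best training outcomes.

\appendix
\section{Supporting lemmas}
Let $G_k$ be the Gegenbauer polynomial of degree $k$ for the sphere in $\R^N$, normalised by $G_k(1)=1$. Thus $G_0=1$ and $G_1(\rho)=\rho$. For $N=\infty$ put $G_k(\rho)=\rho^k$. In both cases we write $R=\sum p_kG_k$. The following facts are standard \cite{atkinson}.

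\begin{lemma}\label{lem:sph}
Let $(z,z')$ be uniform among pairs in $\Sph$ with $\langle z,z'\rangle=N\rho$. For a vector valued Lipschitz function $\Psi$ on $\Sph$,
\begin{equation}\label{eq:parseval}
\E\langle\Psi(z),\Psi(z')\rangle=\sum_kG_k(\rho)\,\E|\Pi_k\Psi|^2,\qquad \E\|\nabla\Psi\|^2=\frac{N-1}N\sum_k\omega_k\,\E|\Pi_k\Psi|^2 .
\end{equation}
There are polynomial maps $\Psi_k$ with $G_k(\langle y,y'\rangle/N)=\langle\Psi_k(y),\Psi_k(y')\rangle$ on $\Sph\times\Sph$. If $t_j$ is one coordinate of a uniform unit vector in $\R^j$, with $t_\infty=0$, then
\begin{equation}\label{eq:laplace}
G_k(\rho)=\E\big(\rho+i\sqrt{1-\rho^2}\,t_{N-1}\big)^k,\qquad G_k'(\rho)=\omega_k\,\E\big(\rho+i\sqrt{1-\rho^2}\,t_{N+1}\big)^{k-1}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:hyper}
On a sphere or a Gaussian space, let $Y$ be a vector valued polynomial of degree at most $k$. Then $\|Y\|_4\le3^{k/2}\|Y\|_2$. If moreover $\E\langle X,Y\rangle=\E|Y|^2$, then for every event $\cG$,
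\[
\|Y\|_2\le\|X\one_\cG\|_2+3^{k/2}\,\Prob(\cG^c)^{1/4}\|X\|_2 .
\]
\end{lemma}
\begin{proof}
The operator $\sum_j3^{-j/2}\Pi_j$ is a contraction from $L^2$ to $L^4$, by \cite{nelson} in Gaussian space and by \cite{beckner} on the sphere. This gives the first claim for scalar $Y$. The vector case follows from $\|\sum Y_i^2\|_2\le\sum\|Y_i\|_4^2$. For the second claim, H\"older's inequality gives
\[
\|Y\|_2^2\le\|X\one_\cG\|_2\|Y\|_2+\|X\|_2\|Y\|_4\,\Prob(\cG^c)^{1/4}.\qedhere
\]
\end{proof}

\begin{lemma}[Borell \cite{borell}]\label{lem:borell}
Let $0\le\rho\le1$. Among measurable sets $E\subset\R$ of given Gaussian measure, half-lines maximise $\Prob(Z\in E,\,Z_\rho\in E)$.
\end{lemma}

\section{Section \ref{sec:theory} proofs}\label{app:proofs}
\subsection{Lemma \ref{lem:jac}}
\begin{proof}
For $N=\infty$ we have $m=\chi^L$ and $v=Lw$ by definition. Let $N<\infty$ and $M=N-1$. Every preactivation is uniform on $\Sph$, so the chain rule applies almost surely. Let $J_l$ be the Jacobian of the first $l$ layers, and let $X_l=\chi^{-l}J_lJ_l^T$, an operator on $(x^{(l)})^\perp$. Condition on these layers, write $W=W^{(l+1)}$, and put $\tilde S=W^TS(Wx^{(l)})W$. Then
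\[
\tr X_{l+1}=\tr\big[X_l(I+\tilde S)\big],\qquad\tr X_{l+1}^2=\tr\big[(X_l(I+\tilde S))^2\big].
\]
We may multiply $W$ on the right by any orthogonal matrix fixing $x^{(l)}$. The law of the symmetric operator $\tilde S$ on $(x^{(l)})^\perp$ is therefore invariant under orthogonal conjugation. As $\E\tr\tilde S=0$, it follows that $\E\tilde S=0$, whence $m=\chi^L$. Invariance also gives, in an orthonormal basis and with Kronecker deltas,
\[
\E\tilde S_{ij}\tilde S_{i'j'}=\alpha\,\delta_{ij}\delta_{i'j'}+\beta(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}),\qquad\beta\ge0 .
\]
Here $w=\alpha+(M+1)\beta$ and $w_0:=\E(\tr S/M)^2=\alpha+2\beta/M$. In particular $\alpha$ and $\beta$ are deterministic, and $\alpha+\beta\ge w_0\ge0$.

Let $a_l=\E\tr X_l^2/M$ and $b_l=\E(\tr X_l/M)^2$. Then $a_l\ge b_l\ge1$ and $v=a_L-a_0$. The covariance formula yields
\[
a_{l+1}-a_l=(\alpha+\beta)a_l+M\beta\,b_l,\qquad b_{l+1}-b_l=\alpha\,b_l+\frac{2\beta}Ma_l .
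\]
Thus $w\le a_{l+1}-a_l\le wa_l$, which gives $v\ge Lw$ and $a_l\le e^{Lw}$. Under the additional hypotheses, $\beta\le w/M$ and $|\alpha|\le w_0+\beta$ are both $o(1/L)$. Hence $b_l\to1$ uniformly in $l\le L$, and $a_{l+1}-a_l=w+o(1/L)$.
\end{proof}

\subsection{Lemma \ref{lem:forward}}
\begin{proof}
The correlations $\rho^{(l)}$ form a Markov chain. Let $\cT$ be its transition operator. Applying \eqref{eq:parseval} to $\Psi_k\circ\Phi$ shows that $\cT G_k=\sum_jQ_{kj}G_j$ for a stochastic matrix $Q$, with $Q_{00}=1$ and $Q_{1j}=p_j$. For $N=\infty$ the same holds because $\cT G_k=R^k$. Hence
\begin{equation}\label{eq:dual}
\E\rho^{(L)}=\sum_kp_k^{(L)}G_k(\rho^{(0)}),\qquad p_k^{(L)}:=(Q^L)_{1k}.
\end{equation}
For finite $N$, the left side is unchanged if the pair of inputs is rotated at random. Applying \eqref{eq:parseval} to $F$ then shows that $p_k^{(L)}=\E|\Pi_kF|^2/N$. In all cases, therefore, $\nu=\sum_{k\ge2}p_k^{(L)}$. The chain with matrix $Q$, started at $1$, can be above $1$ at time $L$ only if its first move is upwards and occurs by that time. So $\nu\le n\sum_{l=0}^{L-1}p_1^l$, which proves the first claim.

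For $k\ge2$, \eqref{eq:laplace} and Jensen's inequality give
\[
G_k'(\rho)\le\omega_k\Big(\rho^2+\frac{1-\rho^2}{N+1}\Big)^{1/2}\le\omega_k\Big(1-\frac{1-\rho^2}4\Big).
\]
Integrating, $1-G_k(1-u)\le\omega_k(u-u^2/12)$ for $0\le u\le2$. Let $\bar\chi=\max(\chi,1)$. Since $u\ge u^2/12$ and $(1-\chi)_++d=\max(1-p_1,d)\ge\delta/2$, we obtain
\[
1-R(1-u)\le\chi u-\frac{d\,u^2}{12}\le\bar\chi u-\frac{\delta u^2}{24}.
\]
By Jensen's inequality, $u_l=\E[1-\rho^{(l)}]$ satisfies $u_{l+1}\le\bar\chi u_l-\delta u_l^2/24$. If $u_L>0$, it follows that $1/u_{l+1}\ge1/(\bar\chi u_l)+\delta/(24\bar\chi^2)$ for all $l<L$. As $\bar\chi=e^{(\kappa-1)/L}\le e$,
\[
\frac1{u_L}\ge\frac\delta{24e^2}\sum_{l=0}^{L-1}e^{-(\kappa-1)l/L}\ge\frac{L\delta}{24e^2}\int_0^1e^{-(\kappa-1)t}\,dt\ge\frac{L\delta}{200\kappa}.
\]
Finally $\nu\le1-p_0^{(L)}$. This is the mean of $1-\rho^{(L)}$ for two independent uniform inputs, or its value at $\rho^{(0)}=0$ when $N=\infty$.
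\end{proof}

\subsection{Lemma \ref{lem:linear}}
\begin{proof}
For $N=\infty$, choose the sign so that $\E\phi'(Z)=\sqrt{p_1}$. Then $\Delta=\delta+2(1-\sqrt{p_1})^2\le3\delta$.

Let $N<\infty$. Write $\hat z=z/\sqrt N$, $\hat y=y/\sqrt N$ and $h=|U|/\sqrt N=|\hat y-\hat z|$. For every matrix $\Gamma$ we have $\|\Gamma-P_y\Gamma P_z\|\le|\Gamma^T\hat y|+|\Gamma\hat z|$. On the event $\cG_\eta=\{h\le\eta,\ \max_i|\hat z_i|\le\eta\}$ this gives
\begin{equation}\label{eq:deloc}
\|\Gamma-P_y\Gamma P_z\|\le3\eta\|\Gamma\|\qquad\text{for all diagonal }\Gamma .
\end{equation}
Let $e_0=(1,\dots,1)/\sqrt N$ and $\xi=\langle z,e_0\rangle$. If also $|\xi|\le\eta\sqrt N$, then \eqref{eq:deloc} holds for $\Gamma=e_0e_0^T$ as well. Since $\E z_1^6\le15$, Markov's inequality gives
\begin{equation}\label{eq:bad}
\Prob(\cG_\eta^c)\le\frac{\E h^2}{\eta^2}+\frac{15}{\eta^6N^2}.
\end{equation}

The map $\Phi$ commutes with permutations of the coordinates. Hence $\Pi_1\Phi=Bz$ with $B=\beta I+\beta'e_0e_0^T$, and we choose the sign of $\phi$ so that $\beta\ge0$. By \eqref{eq:parseval},
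\begin{equation}\label{eq:B}
\|B\|^2=Np_1,\qquad\E|\Phi-Bz|^2=N(1-p_1),\qquad\E\|A-BP_z\|^2=(N-1)d .
\end{equation}
It suffices to prove that $\|B-I\|^2\le CN\delta$.

We begin with a crude bound. Direct calculation gives
\[
|Bz|^2/N=p_1+(p_1-\beta^2)(\xi^2-1),\qquad(\beta+\beta')^2=\beta^2+N(p_1-\beta^2).
\]
As $|\Phi|^2=N$, \eqref{eq:B} and the Cauchy--Schwarz inequality give $\E\big||Bz|^2/N-1\big|\le2\sqrt\delta$. Also $\E|\xi^2-1|$ is bounded below, because $\xi$ is asymptotically standard Gaussian. Therefore $|p_1-\beta^2|\le C\sqrt\delta$. It follows that $|\beta-1|\le C\sqrt\delta$ and $\beta'^2/N\le C(\sqrt\delta+1/N)$, and so $\E h^2\le C\sqrt{\epsilon_0}$.

Take $\eta=1/12$. For small $\epsilon_0$, the event $\cG_\eta\cap\{|\xi|\le\eta\sqrt N\}$ has probability at least $1/2$, by \eqref{eq:bad} and $\E\xi^2=1$. Let $\Gamma=D-\beta I$. Since $|\langle\Gamma,e_0e_0^T\rangle|\le\|\Gamma\|/\sqrt N\le\|\Gamma\|/2$, we have $\|\Gamma-\beta'e_0e_0^T\|\ge(\|\Gamma\|+|\beta'|)/2$. On this event, \eqref{eq:A} and \eqref{eq:deloc} give
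\[
\|A-BP_z\|\ge\|P_y(\Gamma-\beta'e_0e_0^T)P_z\|\ge\Big(\frac12-3\eta\Big)\big(\|\Gamma\|+|\beta'|\big)\ge\frac{|\beta'|}4 .
\]
By \eqref{eq:B}, $\beta'^2\le32Nd$. The triangle inequality gives $|\beta-\sqrt{p_1}|\le|\beta'|/\sqrt N$, and hence $\|B-I\|^2\le CN\delta$.
\end{proof}

\subsection{Lemma \ref{lem:key}}
\begin{proof}
Choose the sign of $\phi$ as in Lemma \ref{lem:linear}, and keep the notation of its proof. Let $\eta=\epsilon^{1/4}\le1/6$ and $k_0=\frac1{10}\log(1/\epsilon)$.

Suppose first that $N<\infty$. Put $V=\nabla U=A-P_z$ and $H=\sum_{2\le k\le k_0}\Pi_k\Phi$, and consider the first columns $X=Ve_1$ and $Y=(\nabla H)e_1$. The vector $Y$ is a polynomial of degree at most $k_0+1$. By permutation symmetry, all columns contribute equally to the expectations below. Thus $\E|X|^2\le C\delta$, and \eqref{eq:parseval} gives
\begin{equation}\label{eq:XY}
\E\langle X,Y\rangle=\E|Y|^2=\sum_{2\le k\le k_0}\frac{k(k+N-2)}Np_k\ge\sum_{2\le k\le k_0}kp_k .
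\end{equation}
Let $\cG=\cG_\eta\cap\{|X|\le\eta\}$. By \eqref{eq:bad} and Markov's inequality, $\Prob(\cG^c)\le C\sqrt\epsilon$.

We first bound the entries of $X$ other than $X_1$. With $\Gamma=D-I$, \eqref{eq:A} reads $V=P_y\Gamma P_z-\hat y\hat y^TP_z$. The last term has norm $|P_z\hat y|\le h$. On $\cG_\eta$, \eqref{eq:deloc} gives $\|V-\Gamma\|\le3\eta\|\Gamma\|+h$, and so $\|V-\Gamma\|\le6\eta\|V\|+2h$. The matrix $\Gamma$ is diagonal and $\cG_\eta$ is invariant under permutations. Hence
\begin{equation}\label{eq:offdiag}
\E\big[|X-X_1e_1|^2\one_{\cG_\eta}\big]\le\frac1N\E\big(6\eta\|V\|+2h\big)^2\le C\Big(\eta^2+\frac1N\Big)\delta\le C\eta^2\delta .
\end{equation}
The entry $X_1$ is controlled by $S$. Since $Ae_1=P_ze_1+X$,
\[
\chi S_{11}=2\langle P_ze_1,X\rangle+|X|^2+(1-\chi)|P_ze_1|^2 .
\]
On $\cG$ we have $|P_ze_1-e_1|\le\eta$ and $|X|\le\eta$, so that $2|X_1|\le\chi|S_{11}|+3\eta|X|+\delta$. By symmetry $\E S_{11}^2\le w$. Together with \eqref{eq:offdiag} and $\delta\le\eta\sqrt\delta$, this gives
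\begin{equation}\label{eq:good}
\|X\one_\cG\|_2\le\frac\chi2\sqrt w+C\eta\sqrt\delta .
\end{equation}

For $N=\infty$, take $X=\phi'(Z)-1$ and $\cG=\{|X|\le\eta\}$, and let $Y$ be the projection of $X$ onto Hermite degrees between $1$ and $k_0-1$. Then $\E[XY]=\E Y^2=\sum_{2\le k\le k_0}kp_k$. The bounds on $\E X^2$ and $\Prob(\cG^c)$ hold as before, and \eqref{eq:good} follows from $\chi S=2X+X^2+1-\chi$.

In both cases Lemma \ref{lem:hyper} yields
\[
\|Y\|_2\le\frac\chi2\sqrt w+C\big(\epsilon^{1/4}+3^{k_0/2}\epsilon^{1/8}\big)\sqrt\delta\le\frac\chi2\sqrt w+C\epsilon^{1/16}\sqrt\delta,
\]
because $(\log3)/20<1/16$. Square this, and use \eqref{eq:XY} and $\chi\le1+\epsilon$.
\end{proof}

\subsection{Lemma \ref{lem:ode}}\label{app:ode}
\begin{proof}
We have $\delta\le C\Delta=O(1/L)$. Thus $\sum k\lambda_k<\infty$ and $L\sum_{k>k_0}p_k=O(1/k_0)$. By \eqref{eq:laplace}, $|G_k|\le1$ and $G_k(\rho)\to\rho^k$ uniformly in $\rho$ for each $k$. Therefore
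\begin{equation}\label{eq:drift}
L(R(\rho)-\rho)=\sum_{k\ne1}Lp_k\,(G_k(\rho)-\rho)\longrightarrow\psi_\lambda(\rho)\quad\text{uniformly on }[-1,1].
\end{equation}

For finite $N$ we must also bound the fluctuations. Given $\rho^{(l)}=\rho$, with $(z,z')$ as in Lemma \ref{lem:sph},
\[
N(\rho^{(l+1)}-\rho)=\langle U(z),z'\rangle+\langle z,U(z')\rangle+\langle U(z),U(z')\rangle .
\]
Write $z'=\rho z+\sqrt{1-\rho^2}\,\zeta$, where $\zeta$ is uniform on $\Sph\cap z^\perp$ given $z$. With $h=|U|/\sqrt N$, we have $\langle U(z),z\rangle/N=-h^2/2$ and $\E\langle U(z),\zeta\rangle^2/N^2\le\E h^2/(N-1)$. By symmetry and the Cauchy--Schwarz inequality,
\[
\E(\rho^{(l+1)}-\rho)^2\le C\big(\E h^4+\E h^2/N\big).
\]
Split $U/\sqrt N$ into its parts of degree at most $k_0$ and above $k_0$, with norms $h_1$ and $h_2$. Since $h\le\min(2,h_1+h_2)$, we have $h^4\le16h_1^4+16h_2^2$. Lemma \ref{lem:hyper} gives
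\[
\E h^4\le16\cdot9^{k_0}\Delta^2+16d/k_0 .
\]
As $k_0\ge1$ is arbitrary, $\E h^4=o(1/L)$. Hence $\rho^{(l+1)}-\rho^{(l)}$ equals $\psi_\lambda(\rho^{(l)})/L+o(1/L)$ plus a martingale difference of variance $o(1/L)$, uniformly in $l$ and the inputs. Doob's inequality and the discrete Gronwall inequality give $\E|\rho^{(L)}-K_\lambda(\rho^{(0)})|\to0$ uniformly. For $N=\infty$ the martingale term is absent.

Finally, $\sum_k\omega_kp_k^{(L)}=m$ is bounded. This identity is \eqref{eq:parseval} for $F$, or the chain rule at $\rho=1$ when $N=\infty$. The laws $p^{(L)}$ are therefore tight, and by \eqref{eq:dual} each of their limit points has generating function $K_\lambda$. Thus $\nu=1-p_0^{(L)}-p_1^{(L)}\to\nu_\lambda$.
\end{proof}

\subsection{Lemma \ref{lem:shaped}}
\begin{proof}
Absorb $c$ into $\theta$, and let $\epsilon=L^{-1/2}$ and $\theta_1=\E[Z\theta(Z)]=\E\theta'(Z)$. For large $L$ the activation is admissible and increasing. Let $N<\infty$, and put $r=\langle z,\theta(z)\rangle/N$ and $\Gamma=\diag(\theta'(z_i)-r)$. In what follows, errors are uniform in $z$ and $N$, and matrix errors are in operator norm. Expanding the normalisation gives
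\[
U=\epsilon(\theta(z)-rz)+O(\epsilon^2\sqrt N),\qquad D=I+\epsilon\Gamma+O(\epsilon^2).
\]
So $\nabla U=P_y(D-I)P_z-\hat y\hat y^TP_z$ equals $\epsilon\Gamma+O(\epsilon^2)$ plus a matrix of rank at most three and norm $O(\epsilon)$. Moreover $|P_zD\hat y|=O(\epsilon)$, whence
\begin{equation}\label{eq:AA}
A^TA=P_zD^2P_z-(P_zD\hat y)(P_zD\hat y)^T=P_z+2\epsilon P_z\Gamma P_z+O(\epsilon^2).
\end{equation}
By Gram--Schmidt, the pair $(z,z')$ can be coupled to $N$ independent copies of $(Z,Z_\rho)$, at distance $o(\sqrt N)$ in probability. The law of large numbers then gives the following bounded convergences in probability:
\[
r\to\theta_1,\qquad\frac{\tr\Gamma}N\to0,\qquad\frac{\tr\Gamma^2}N\to\sum_{k\ge2}k\lambda_k,\qquad\frac LN\langle U(z),U(z')\rangle\to\sum_{k\ne1}\lambda_k\rho^k .
\]
Since $\Pi_kU=\Pi_k\Phi$ for $k\ne1$, \eqref{eq:parseval} yields
\[
R(\rho)-\rho=\frac{\E\langle U(z),U(z')\rangle-\rho\,\E|U|^2}N,\qquad\chi-1=\frac{\E\|\nabla U\|^2}{N-1}-\frac{\E|U|^2}N .
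\]
Hence $L(R(\rho)-\rho)\to\psi_\lambda(\rho)$ and $L(\chi-1)\to\log m_\lambda$, so that $m\to m_\lambda$. As $L\Delta$ is bounded, \eqref{eq:drift} identifies every limit point of $(Lp_k)_{k\ne1}$ with $\lambda$, and Lemma \ref{lem:ode} applies. By \eqref{eq:AA}, $S=2\epsilon P_z\Gamma P_z+O(\epsilon^2)$. Therefore $Lw\to v_\lambda$ and $L\,\E(\tr S/N)^2\to0$, and Lemma \ref{lem:jac} gives $v\to v_\lambda$.

For $N=\infty$, the limits of $Lp_k$ and $L(\chi-1)$ are read off from the Hermite expansion, $L\Delta$ is bounded, and $S=2\epsilon(\theta'(Z)-\theta_1)+O(\epsilon^2)$. The same conclusions follow.
\end{proof}

\subsection{Lemma \ref{lem:frontier}}
\begin{proof}
We first show that, for $k\ge2$ and $0\le r\le1$,
\begin{equation}\label{eq:scalar}
(1-kr^{k-1})_+^2+4(r-r^k)\le k-1 .
\end{equation}
For $k=2$ this follows from $(1-2r)^2+4(r-r^2)=1$. For $k=3$ and $r\le1/3$, the left side is at most $1+4r-6r^2\le5/3$. For $k=3$ and $r\ge1/3$, it is at most $4/9+8/(3\sqrt3)<2$. For $k\ge4$, use $4(r-r^4)\le3\cdot4^{-1/3}<2$, together with $4(r^j-r^{j+1})\le1$ for $4\le j<k$.

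If $\Lambda_0=0$, then $K_\lambda$ is affine and there is nothing to prove. Otherwise the hypothesis $m_\lambda\le1$ reads $\lambda_0\ge\Lambda_1>0$. Let $g(r)=\sum_{k\ge2}\lambda_k(r-r^k)$, so that $\psi_\lambda(r)=\lambda_0(1-r)-g(r)$. Let $K_t$ be the flow of $\psi_\lambda$, and let $r=r(t)=K_t(0)\in[0,1)$. For a one dimensional autonomous flow, $K_t'(0)=\psi_\lambda(r)/\psi_\lambda(0)$. Therefore
\begin{equation}\label{eq:nut}
\nu(t):=1-K_t(0)-K_t'(0)=1-r-\frac{\psi_\lambda(r)}{\lambda_0}=\frac{g(r)}{\lambda_0},\qquad\dot\nu=g'(r)\,(1-r-\nu).
\end{equation}
As $r-r^k\le(k-1)r(1-r)$, we have $0\le\nu\le r(1-r)\le1/4$. This settles the case $\Lambda:=\sqrt{\Lambda_0\Lambda_1}\ge1$.

Suppose that $\Lambda<1$, and define $x(t)\in[0,1/2]$ by $\nu=x(1-x)$. Then $r\ge x$, and so $0\le1-r-\nu\le(1-x)^2$. By the Cauchy--Schwarz inequality and \eqref{eq:scalar},
\[
g'(r)_+^2\le\Lambda_0\sum_{k\ge2}\lambda_k(1-kr^{k-1})_+^2\le\Lambda_0(\Lambda_1-4\lambda_0\nu)\le\Lambda^2(1-4\nu)=\Lambda^2(1-2x)^2 .
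\]
While $x<1/2$ we have $\dot\nu=(1-2x)\dot x$, and so \eqref{eq:nut} gives $\dot x\le\Lambda(1-x)^2$. Since $x(0)=0$, it follows that $x(t)\le\Lambda t/(1+\Lambda t)<1/2$ for $0\le t\le1$. Hence $\nu_\lambda=\nu(1)\le\Lambda/(1+\Lambda)^2=\nu^*(8\Lambda)$.
\end{proof}

\end{document}
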